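# The Price in Secret Bits of Private Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rizk, Vlaski and Sayed showed that locally cancelling masks make distributed learning differentially private at no cost in accuracy. Their guarantee holds with high probability, weakens linearly with time, and consumes new secret randomness at every iteration. We determine the best accuracy when privacy must hold for all links and all time, with no failure probability, and the secret key is finite. For $P$ agents, dimension $M$, privacy level $\epsilon\le1$ and $b\ge1$ key bits per agent, the optimal mean-square error against an eavesdropper has order $e^{-\Theta(b/M)}\min\{1,\frac{M^2}{P^2\epsilon^2}+\frac{M}{Pb}\}$. If a fixed positive number of agents join the eavesdropper, it has order $\min\{1,\frac{M^2}{P^2\epsilon^2}+\frac{M}{Pb}e^{-\Theta(b/M)}\}$. No logarithmic factors are hidden, and the lower bounds allow unlimited interactive public communication. For Lipschitz Hessians, reaching error $\mu$ against an eavesdropper costs $(1+o(1))\frac M2\log_2\frac1\mu$ bits of key entropy per agent.

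## I. Introduction

Agents that train a common model over a network keep their data, but their messages can still reveal it. Differential privacy limits this leakage. If every agent protects itself with independent noise, the mean-square error (MSE) is at least of order $M/(P\epsilon^2)$ [3]. A trusted curator would attain $M^2/(P\epsilon)^2$ [4], [5].

Noises that cancel can close this gap. Building on [2] and on secure aggregation [6], Rizk, Vlaski and Sayed [1, Theorem 3] construct masks that cancel within each neighbourhood. The MSE then keeps its non-private order $O(\mu)$, where $\mu$ is the step-size, and the messages leaving one agent up to time $i$ are $O(i)$-differentially private with high probability. An observer of all links into an agent, however, recovers the unmasked combination. New secrets are also needed at each iteration, and [1] leaves open how their cost trades off against privacy. Other correlated-noise schemes withstand an observer of all links and reach the curator's accuracy, for averaging [7], for learning with bounded gradients [8], and for summation under pure privacy [9]. They use real-valued secrets, or pseudorandom substitutes, and do not determine how much secrecy is necessary.

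Optimal key sizes are known for computing an exact sum, with perfect secrecy [10], [11] or with bounded information leakage [12]. Another line of work bounds communication, for private aggregation [13]–[15] and for non-private optimization [16], [17]. In particular, [15] obtains a term $M/(Pb)$, up to logarithms, when each agent sends $b$ bits to a trusted server or shuffler. These results do not settle the question. Learning needs no exact sums, and agents with a short key may talk in public for as long as they wish, reusing the key in any manner.

In this work we find the optimal relation between key length, privacy and MSE (Theorem 2). The lower bound shows that privacy and key entropy draw on a single additive information budget. The matching protocol first sums a few sampled gradient coordinates and then sums gradient increments. It attains the accuracy of [1] with a finite key and a privacy level that does not grow. We also find the key needed for the accuracy of [7]–[9], and the exact leading constant in the high-accuracy limit.

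## II. Problem Setup

As in [1], $P\ge2$ agents on a strongly connected graph seek

$$w^o=\arg\min_{w\in\mathbb R^M}J(w),\qquad J(w)=\frac1P\sum_{p=1}^PJ_p(w),$$

where $J_p$ is the empirical risk of agent $p$. Each agent can evaluate its own gradient $\nabla J_p$. The minimizer of $J_p$ is $w_p^o$.

### A. Modeling Conditions

**Assumption 1 (Convexity and smoothness).** Each $J_p$ is $\nu$-strongly convex and has a $\delta$-Lipschitz gradient. We write $\kappa=\delta/\nu$.

**Assumption 2 (Drift and initial distance).** We have $\|w^o-w^o_p\|\le\xi$ for all $p$, and $\|w^o\|\le\xi$.

The conditions of [1] imply these once $\xi$ is enlarged to cover the distance from the starting point $0$. That distance also enters the privacy guarantee of [1]. Gradients are not assumed to be bounded. The agents know $\nu,\delta,\xi$. A collection of risks satisfying both assumptions is called *admissible*.

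## III. Distributed Learning with a Finite Key

### A. General Protocols

Agent $p$ holds independent private coins $\omega_p$ and a key $K_p$. The collection $K=(K_1,\dots,K_P)$ is discrete and independent of the data and the coins.

**Definition 1 (Key budget).** *General keys* have budget $b$ if the entropy of $K$ is at most $Pb$ bits. *Pairwise keys* with budget $b$ are independent uniform bit strings of total length at most $Pb$, each known to two agents.

The agents speak in a fixed order, possibly forever, and messages may be empty or real-valued. A message of agent $p$ is a function of $J_p,K_p,\omega_p$ and the earlier messages. Let $T$ be the whole transcript. Agent $p$ outputs a function $\widehat w_p$ of $(J_p,K_p,\omega_p,T)$, and

$$\mathrm{MSE}=\sup_{\text{admissible risks}}\ \frac1P\sum_{p=1}^P\mathbb E\|\widehat w_p-w^o\|^2 .$$

Consensus and diffusion are special cases. Conversely, any such protocol can be run on the graph by relaying its messages.

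### B. Privacy and Its Cost

The *view* of a coalition $\mathcal C$ consists of $T$ and $\{J_p,K_p,\omega_p\}_{p\in\mathcal C}$. All agents follow the protocol.

**Definition 2 ($(\epsilon,t)$-privacy).** A protocol is $(\epsilon,t)$-private if, whenever $|\mathcal C|\le t$, replacing the entire risk of one agent outside $\mathcal C$ changes the probability of any event of the view by a factor of at most $e^\epsilon$.

The case $t=0$ describes an eavesdropper on all links. It already implies [1, Definition 1] with $\epsilon(i)=\epsilon$ for every $i$. Our protocols are private for all differentiable risks, admissible or not. Our lower bounds use privacy only for admissible quadratic risks.

**Theorem 1 (Lower bound in terms of key entropy).** *Suppose a protocol uses general keys with budget $b\ge0$. Suppose the Kullback–Leibler divergence between the laws of $T$ is at most $\eta$ whenever one agent's risk is replaced. Then, with $\beta=\eta+b\ln2$,*

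$$\mathrm{MSE}\ \ge\ 10^{-3}\,\xi^2\min\Big\{1,\frac{M}{P\beta}\Big\}e^{-2\beta/M}.\tag{1}$$

*Proof.* See Appendix A. ∎

An $(\epsilon,t)$-private protocol has $\eta\le\min\{\epsilon,\epsilon^2/2\}$ [27]. For $b=0$ we thus recover the local bound of [3]. For $b>0$, each key bit adds only a constant to $\beta$, however often it is reused.

A second obstruction involves the quantity

$$f=\frac{M}{P\epsilon}\qquad(f=\infty\text{ if }\epsilon=0).$$

**Lemma 1 (Curator's error).** *There is an absolute constant $c>0$ such that every $(\epsilon,t)$-private protocol with $\epsilon\le1$ satisfies the following.*

- *If $t\ge1$, then $\mathrm{MSE}\ge c\,\xi^2\min\{1,f^2\}$, whatever the keys.*
- *If $t=0$ and the keys are pairwise with budget $b$, then $\mathrm{MSE}\ge c\,\xi^2\min\{1,f^2\}e^{-6b/M}$.*

*Proof.* See Appendix B. ∎

The first statement is the classical central bound [4], [5]. The second limits how far keys can carry the agents below it.

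### C. Masked Sums

We now build a matching protocol. Let $P\ge2t+1$, $\epsilon\le1$ and $b\ge1$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\kappa$ and $t$.

We quantize with Kashin's representation, as in [21]. There is an absolute constant $A$ with the following property [20]. For every $M$ there is a matrix $U\in\mathbb R^{M\times2M}$ with orthonormal rows such that each $v\in\mathbb R^M$ equals $Ua$ for some $a$ with $\|a\|_\infty\le A\|v\|/\sqrt{2M}$. We take the shortest such $a$. Put

$$L=\lceil8\kappa A\rceil,\qquad\Delta_R=\frac{AR}{L\sqrt{2M}},\qquad D_R=\Delta_RU .$$

The quantizer $Q_R$ first applies the projection $\Pi_R$ onto the ball of radius $R$ about $0$. It then rounds the entries of $a/\Delta_R$ to adjacent integers, independently and without bias. Hence

$$Q_R(v)\in\{-L,\dots,L\}^{2M},\qquad\|D_RQ_R(v)-\Pi_Rv\|\le\frac R{8\kappa}.\tag{2}$$

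A cancelling modular mask must be as long as the sum it protects, which costs about $\log n$ bits for each of $n$ summands. We avoid this factor by masking single bits and adding them inside a secure computation. Adding privacy noise within such a computation goes back to [23].

We use the theorem of Ben-Or, Goldwasser and Wigderson (BGW) [22] in the following form. Over private channels, $2t+1$ parties can evaluate a Boolean circuit of size $G$ with a fixed pattern of messages of total length $O_t(G)$. The joint view of any $t$ parties can be simulated exactly from their inputs and the output.

**Definition 3 (Masked sum at level $\epsilon'\le1$).** Let $\mathcal S_1,\dots,\mathcal S_{2M}$ be public groups of $n$ agents each, with no agent in more than $m$ groups. Each $p\in\mathcal S_j$ holds an integer $y_{pj}\in[-L,L]$. Let $s_j=\sum_{p\in\mathcal S_j}y_{pj}$, and let $\Lambda$ be the power of two in $(4nL,8nL]$.

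1. For each $j$, agents $1,\dots,t+1$ each draw an integer $z$ with probability proportional to $\exp(-\epsilon'|z|/(2Lm))$. Let $Z_j$ be the total.
2. The owner of each $y_{pj}$, and of each noise reduced modulo $\Lambda$, splits every bit of it into $2t+1$ bits, uniformly at random subject to having the correct parity. It sends one share to each of the agents $1,\dots,2t+1$.
3. These agents compute $s_j+Z_j$ modulo $\Lambda$ by the BGW protocol. They publish its representative $\widehat s_j\in(-\Lambda/2,\Lambda/2]$.

Every message other than $\widehat s$ is one-time padded with unused pairwise key bits.

Write $\|x\|_8=(\mathbb E\|x\|^8)^{1/8}$ for a random vector or scalar $x$.

**Lemma 2 (Masked sum).**

*(a) A masked sum uses at most $CnM$ key bits.*

*(b) $\|\widehat s_j-s_j\|_8\le Cm/\epsilon'$ for every $j$.*

*(c) What it adds to the view of at most $t$ agents can be simulated exactly from their own inputs, their own noises and $\widehat s$.*

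*Proof.* See Appendix C. ∎

### D. Two-Phase Learning

Let $\lambda=1-1/(8\kappa)$ and $n_*=\min\{P,Pb/M\}$. Let $\alpha\in(0,1]$ be a small constant, fixed in Appendix F.

*Phase I.* Start from $w=0$, and skip this phase if $\epsilon=0$. Let $k_0$ be the least integer $k\ge0$ with $\alpha n_*\lambda^k<1$. For $k=k_0-1,\dots,0$, set

$$n_k=\lfloor\alpha n_*\lambda^k\rfloor,\qquad m_k=\lceil2Mn_k/P\rceil,\qquad\epsilon_k=\tfrac12\epsilon(1-\lambda)\lambda^k .$$

In round $k$, agent 1 publishes a uniformly random ordering of the agents. Reading it cyclically, form $2M$ consecutive groups of size $n_k$. Each group is a uniformly random subset, and each agent lies in at most $m_k$ groups. The agents run a masked sum at level $\epsilon_k$ on $y_p=Q_{3\delta\xi}(\nabla J_p(w))$, and update

$$w\leftarrow\Pi_\xi\Big(w-\frac{D_{3\delta\xi}\,\widehat s}{\delta n_k}\Big).$$

Call the final point $w_0$.

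**Lemma 3 (Coarse estimate).** *There is a constant $C_0\ge2$ such that, for admissible risks,*

$$\|w_0-w^o\|_8\le d:=\min\{2\xi,\ C_0\xi(n_*^{-1/2}+f)\}.$$

*Proof.* See Appendix D. ∎

Phase I stalls at an MSE of order $\xi^2/P$. To go further, the agents report only the changes in their gradients. This device is known from quantized optimization [24] and from private optimization [25].

*Phase II.* The number of rounds $\ell$ is chosen as follows.

- If $t=0$, then $\ell=\lfloor\alpha b/M\rfloor$.
- If $t\ge1$ and $f>P^{-1/2}$, then $\ell=0$.
- Otherwise, $\ell$ is the largest integer with $\ell\le\alpha b/M$ and $d\lambda^{-\ell/2}\le2\xi$.

Put

$$r=\min\{2\xi,d\lambda^{-\ell/2}\},\qquad r_i=r\lambda^{i-1},\qquad R_i=3\delta\xi\lambda^{i-1}.$$

Starting from $h_{p,0}=g_0=0$, run for $i=1,\dots,\ell$:

$$\begin{aligned}
y_{p,i}&=Q_{R_i}\big(\nabla J_p(w_{i-1})-h_{p,i-1}\big),& h_{p,i}&=h_{p,i-1}+D_{R_i}y_{p,i},\\
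g_i&=g_{i-1}+D_{R_i}\widehat s_i/P,& w_i&=w_{i-1}-D_{r_i}Q_{r_i}(g_i/\delta).
\end{aligned}\tag{3}$$

If $t\ge1$, the vector $\widehat s_i$ is a masked sum of all the $y_{p,i}$, with $n=P$, $m=2M$ and level $\epsilon/(4i^2)$. Agent 1 then publishes $Q_{r_i}(g_i/\delta)$.

If $t=0$, the agents send the $y_{p,i}$ to agent 1. It forms their exact sum $\widehat s_i$ and returns $Q_{r_i}(g_i/\delta)$ to each agent. All these messages are one-time padded.

Every agent outputs $w_\ell$.

**Lemma 4 (Refinement).** *For admissible risks, $\mathbb E\|w_\ell-w^o\|^2$ is at most $Cd^2\lambda^\ell$ if $t=0$, and at most $Cd^2\lambda^\ell+C\xi^2f^2$ if $t\ge1$.*

*Proof.* See Appendix E. ∎

We can now state the main result. For $a>0$, define

$$\Phi_0(a)=e^{-ab/M}\min\Big\{1,\ f^2+\frac M{Pb}\Big\},\qquad
\Phi_t(a)=\min\Big\{1,\ f^2+\frac M{Pb}e^{-ab/M}\Big\}\quad(t\ge1).$$

**Theorem 2 (Optimal trade-off between key, privacy and MSE).** *Let $t\ge0$, $P\ge\max\{2,2t+1\}$, $M\ge1$, $0\le\epsilon\le1$ and $b\ge1$. Let $\mathrm{MSE}^\star$ be the infimum of the MSE over all $(\epsilon,t)$-private protocols with pairwise keys of budget $b$. Then*

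$$c_1\,\xi^2\,\Phi_t(6)\ \le\ \mathrm{MSE}^\star\ \le\ C\,\xi^2\,\Phi_t(c),\tag{4}$$

*where $c_1>0$ is absolute and $c,C$ depend only on $\kappa$ and $t$.*

*Proof.* See Appendix F. ∎

The protocol needs $O(\log P+b/M)$ gradient evaluations per agent. Against an eavesdropper, its error tends to zero exponentially in the key length, at a fixed privacy level. Once a single agent is curious, the error cannot fall below the curator's.

### E. Concentrated Privacy and the High-Accuracy Limit

The Gaussian schemes [7], [8] satisfy a weaker notion than pure privacy. To compare with them, call a protocol *concentrated $(\epsilon,t)$-private* if the two views in Definition 2 have Rényi divergence at most $a\epsilon^2/2$ at every order $a>1$ [27].

**Theorem 3 (Concentrated privacy).** *Under concentrated $(\epsilon,t)$-privacy, put $f=\sqrt M/(P\epsilon)$. The lower bound in (4) holds over the whole range of Theorem 2. The upper bound holds if, in addition, $P\epsilon^2\ge M$ or $b\ge M$.*

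*Proof.* See Appendix F. ∎

The exponent in Theorem 1 is also exact.

**Theorem 4 (Exact price of high accuracy).** *Fix $P,M,\nu,\delta,\xi$ and $\epsilon,\tau\ge0$, and restrict to admissible risks with $\tau$-Lipschitz Hessians. Let $b(\mu)$ be the infimum of the budgets of general keys for which some $(\epsilon,0)$-private protocol has $\mathrm{MSE}\le\mu$. Then*

$$\lim_{\mu\to0}\frac{b(\mu)}{\log_2(1/\mu)}=\frac M2 .$$

*Proof.* See Appendix G. ∎

The limit depends on neither the privacy level nor the condition number. The theorem covers the least-squares example of [1].

## IV. Analysis of Particular Regimes

Inverting (4) gives the key needed for a prescribed accuracy.

**Corollary 1 (Key needed for a target error).** *In the setting of Theorem 2, let $Cf^2\le x\le c$. The least budget $b\ge1$ that allows $\mathrm{MSE}\le x\xi^2$ has order*

$$1+M\ln\Big(1+\frac1{Px}\Big).$$

*The same holds under concentrated privacy when $P\epsilon^2\ge M$.*

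*Proof.* See Appendix F. ∎

### A. An Eavesdropper

Take $t=0$ and $\epsilon=0$ in (4). The accuracy $O(\mu)$ of [1] is then reached with a transcript that is independent of the data, using $O(M\log(2+\xi^2/\mu))$ key bits per agent in total. This endpoint alone could also be obtained by encrypting the quantized method of [17]. Theorem 4 shows that allowing any fixed $\epsilon$, together with unlimited public discussion, does not lower even the leading constant. At moderate accuracy a positive $\epsilon$ does help: for $x\ge1/P$ in Corollary 1, order $1+M/(Px)$ bits suffice.

### B. Curious Agents

Let $t\ge1$ and let $f$ be small. By Corollary 1, the curator's error under pure privacy costs order $1+M\ln(1+P\epsilon^2/M^2)$ bits per agent. Under concentrated privacy with $P\epsilon^2\ge M$, it costs order $M\ln(1+P\epsilon^2/M)$. Both figures are for the entire run, whereas [8] draws an $M$-dimensional Gaussian secret on every edge at every iteration.

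For example, take $P=M^2$ and $\epsilon=M^{-1/2}$ under pure privacy. By Theorem 1, every protocol without keys has error of order $\xi^2$. By Theorem 2, one key bit per agent on average gives the curator's error $O(\xi^2/M)$.

## V. Conclusion

We have determined how secret randomness converts into accuracy in private strongly convex learning, with matching bounds in the number of agents, the dimension, the privacy level and the key length.

The optimal protocol is not a diffusion recursion. It uses exact local gradients and relayed messages, and its keys connect the agents to a small committee that need not be adjacent to them. We have not optimized the dependence on $\kappa$ and $t$. Under concentrated privacy, the range where both $P\epsilon^2<M$ and $b<M$ remains open. Finally, the lower bounds concern adversaries with unlimited computing power, so they do not apply to security based on pseudorandom masks.

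## Appendix A. Proof of Theorem 1

Information is measured in nats. Put $\sigma=\xi/(2\sqrt M)$ and consider

$$J_p(w)=\tfrac\nu2\|w-\sigma X_p\|^2,\qquad X_p\in[-1,1]^M.\tag{5}$$

These risks are admissible, and $w^o=\sigma\bar X$, where $\bar X$ is the mean of the $X_p$. It suffices to bound the error for random $X_p$, drawn independently of the keys and coins. We use two standard facts.

**(F1)** Suppose some blocks of random variables are independent given $\mathcal F$. Suppose each message in a sequence is a function of $\mathcal F$, the earlier messages and one prescribed block. Then the blocks are independent given $\mathcal F$ and all the messages. Indeed, conditioning on a message changes only one factor of the conditional product law. Infinite sequences follow by martingale convergence.

**(F2)** If $X$ is uniform on $[-1,1]^M$, then for any $Y$ and any function $g$,

$$\mathbb E\|X-g(Y)\|^2\ge\frac{2M}{\pi e}e^{-2I(X;Y)/M}.$$

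This holds because $h(X|Y)=M\ln2-I(X;Y)$ and the Gaussian maximizes entropy for a given second moment.

*Step 1: the information budget.* Let $X_1,\dots,X_P$ be independent given a parameter $\theta$, and put $\mathcal G=(\theta,K,T)$. By (F1), the pairs $(X_p,\omega_p)$ are independent given $\mathcal G$. Writing $X$ for the whole collection,

$$\begin{aligned}\sum_pI(X_p;K,T|\theta)&\le I(X;K,T|\theta)\le I(X;T|\theta)+H(K)\\&\le\sum_pI(X_p;T|X_{-p},\theta)+H(K)\le P\beta.\end{aligned}\tag{6}$$

The first and third inequalities follow from the chain rule and independence given $\theta$. The last follows from the hypothesis and convexity of the divergence.

*Step 2: long keys.* Let $\theta$ be constant and the $X_p$ uniform on the cube. The output $\widehat w_p$ is a function of $(\mathcal G,X_p,\omega_p)$. Given these variables, the $X_q$ with $q\ne p$ are independent and have the same laws as given $\mathcal G$. Hence

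$$\mathbb E\|\widehat w_p-w^o\|^2\ge\frac{\sigma^2}{P^2}\sum_{q\ne p}\mathbb E\|X_q-\mathbb E[X_q|\mathcal G]\|^2 .$$

Average over $p$, and apply (F2), Jensen's inequality and (6). Since $1-1/P\ge1/2$,

$$\mathrm{MSE}\ge\frac{\xi^2}{4\pi eP}e^{-2\beta/M}.\tag{7}$$

If $P<24$ or $\beta>M/24$, the minimum in (1) is at most $24/P$. Then (7) proves (1), because $96\pi e<10^3$.

*Step 3: short keys.* Let $P\ge24$ and $\beta\le M/24$. We combine the fingerprinting identity [19] with a score decomposition of the kind used in [18].

Let $\theta$ be uniform on the cube. Given $\theta$, let the entries $X_{pj}\in\{\pm1\}$ be independent with means $\theta_j$. Fix $p$, let $\widehat\theta$ be the projection of $\widehat w_p/\sigma$ onto the cube, and put $S=\sum_q(X_q-\theta)$.

The function $F_j(\theta)=\mathbb E[\widehat\theta_j|\theta]$ is a polynomial. Differentiating the likelihood gives $(1-\theta_j^2)\partial_jF_j=\mathbb E[\widehat\theta_jS_j|\theta]$. Integration by parts yields $\mathbb E[\widehat\theta_jS_j]=2\mathbb E[\theta_j\widehat\theta_j]$, and therefore

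$$\mathbb E\big[(\widehat\theta-\theta)^{\mathsf T}(S-2\theta)\big]=2M/3.\tag{8}$$

Put $u_q=\mathbb E[X_q-\theta|\mathcal G]$. In (8) we may replace $S-2\theta$ by its conditional mean given $(\mathcal G,X_p,\omega_p)$, which is

$$V=(X_p-\theta)+\sum_{q\ne p}u_q-2\theta .$$

The summands of $V$ are orthogonal in $L^2$. Indeed, for $q\ne q'$, conditional independence gives $\mathbb E[u_q^{\mathsf T}u_{q'}]=\mathbb E[(X_q-\theta)^{\mathsf T}(X_{q'}-\theta)]=0$. Likewise $\mathbb E[(X_p-\theta)^{\mathsf T}u_q]=\mathbb E[u_p^{\mathsf T}u_q]=0$ for $q\neq p$. Finally, $X_p-\theta$ and the $u_q$ have mean zero given $\theta$.

Hoeffding's lemma gives $\mathbb E[e^{v^{\mathsf T}(X_q-\theta)}|\theta]\le e^{\|v\|^2/2}$ for every $v$. Apply the Donsker–Varadhan inequality to the law of $X_q$ given $\mathcal G$, with $v=u_q$. This gives $\mathbb E\|u_q\|^2\le2I(X_q;K,T|\theta)$. By (6),

$$\mathbb E\|V\|^2\le\tfrac23M+2P\beta+\tfrac43M=2(M+P\beta).$$

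Cauchy–Schwarz in (8) now gives $\mathbb E\|\widehat\theta-\theta\|^2\ge2M^2/(9(M+P\beta))$. We also have $\mathbb E\|\bar X-\theta\|^2=2M/(3P)$ and $M+P\beta\le PM/12$. Hence

$$\mathbb E\|\widehat\theta-\bar X\|^2\ge\frac{M^2}{9(M+P\beta)}-\frac{2M}{3P}\ge\frac{M^2}{18(M+P\beta)}.$$

Projection onto the cube does not increase the distance to $\bar X$. So $\mathrm{MSE}\ge\xi^2M/(72(M+P\beta))$, which implies (1). ∎

## Appendix B. Proof of Lemma 1

Let $k=\min\{\lfloor P/2\rfloor,\lceil M/\epsilon\rceil\}$. Then $k\epsilon\le2M$ and $k/P\ge\min\{1/3,f\}$. In (5), let the first $k$ agents hold one vector $X$, uniform on the cube, and let the others hold $0$. Thus $w^o=\sigma kX/P$. Fix $p>k$.

Suppose $t\ge1$. Changing the first $k$ risks one at a time shows that, for every value of $X$, the view of $\{p\}$ has divergence at most $k\epsilon$ from its law at $X=0$. Hence $I(X;\widehat w_p)\le2M$. By (F2),

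$$\mathbb E\|\widehat w_p-w^o\|^2\ge\frac{\xi^2k^2}{2\pi eP^2}e^{-4}.\tag{9}$$

At least half of the agents have $p>k$, which proves the first claim.

Suppose $t=0$. The same argument gives $I(X;T)\le2M$. Apply (F1) with $\mathcal F=K_p$ to the two blocks $\omega_p$ and $(X,K,\omega_{-p})$. It shows that $I(X;\omega_p|T,K_p)=0$. Hence $I(X;\widehat w_p)\le2M+H(K_p)$, and (9) holds with the extra factor $e^{-2H(K_p)/M}$.

Each key bit has two holders, so the average of $H(K_p)$ over $p>k$ is at most $4b\ln2$. Jensen's inequality and $8\ln2<6$ complete the proof. ∎

## Appendix C. Proof of Lemma 2

(a) For each $j$, the circuit recombines the shares and adds the $n$ reports along a balanced binary tree. Level $k$ has at most $\lceil n/2^k\rceil$ adders, each of size $O(k+\log L)$. The sum over $k\le\lceil\log_2n\rceil$ is at most $Cn$. Adding the noises modulo $\Lambda$ takes $C\log\Lambda\le Cn$ further gates. The shares and the BGW messages therefore have total length at most $CnM$.

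(b) We have $|s_j|<\Lambda/4$. If $|Z_j|\le\Lambda/4$, then $\widehat s_j-s_j=Z_j$. Otherwise $|\widehat s_j-s_j|\le3\Lambda/4\le3|Z_j|$. Each of the $t+1$ terms of $Z_j$ has a geometric tail of scale $2Lm/\epsilon'\ge1$, which gives the bound.

(c) Regard key bits and coins as entering the view when they are first used. Ciphertexts between two agents outside the coalition have fixed lengths, are uniform, and are independent of the rest of the view. For a message to or from a member, the pad and the ciphertext can be generated from the plaintext. The coalition receives at most $t$ of the $2t+1$ shares of any outside bit. These are uniform and independent of all inputs, and hence of $\widehat s$. The BGW simulator generates the remaining plaintexts from the coalition's shares and $\widehat s$. ∎

## Appendix D. Proof of Lemma 3

We use two moment bounds. First, by Minkowski's inequality,

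$$\|D_Rx\|_8\le CR\max_j\|x_j\|_8.\tag{10}$$

Second, an average of $n$ independent variables in $[-L,L]$ deviates from its mean by at most $C/\sqrt n$ in the norm $\|\cdot\|_8$. This follows from Hoeffding's inequality, which also holds for sampling without replacement [29].

The iterates satisfy $\|w\|\le\xi$. Thus $\|w_0-w^o\|\le2\xi$, which settles the case $\epsilon=0$. Also $\|\nabla J_p(w)\|\le\delta\|w-w_p^o\|\le3\delta\xi$, so the projection inside the quantizer is inactive.

In round $k$, each entry of $\widehat s/n_k$ carries three errors. Conditionally on the past, rounding contributes $C/\sqrt P$, sampling contributes $C/\sqrt{n_k}$, and noise contributes $Cm_k/(n_k\epsilon_k)$. Since $n_k\ge\alpha n_*\lambda^k/2$ and $n_*\ge P/M$,

$$\frac{m_k}{n_k}\le\frac{2M}P+\frac1{n_k}\le C\lambda^{-k}\frac MP.\tag{11}$$

By (10),

$$\big\|D_{3\delta\xi}\widehat s/n_k-\nabla J(w)\big\|_8\le C\delta\xi\lambda^{-2k}(n_*^{-1/2}+f).\tag{12}$$

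The map $w\mapsto w-\nabla J(w)/\delta$ is $\gamma$-Lipschitz, where $\gamma=1-1/\kappa\le\lambda^4$. The projection $\Pi_\xi$ is nonexpansive and fixes $w^o$. Round $k$ is followed by $k$ further rounds, so

$$\|w_0-w^o\|_8\le\gamma^{k_0}\xi+C\xi(n_*^{-1/2}+f)\sum_{k\ge0}\gamma^k\lambda^{-2k}.$$

The series is bounded by a constant. Also $\gamma^{k_0}\le\lambda^{k_0}\le\min\{1,(\alpha n_*)^{-1}\}\le(\alpha n_*)^{-1/2}$. ∎

## Appendix E. Proof of Lemma 4

The case $\ell=0$ is Lemma 3, so let $\ell\ge1$. Note that $d\ge\xi/\sqrt P$. If $t\ge1$, then $f\le P^{-1/2}$, so $\xi f\le d$ as well.

*Step 1: the reports are never clipped.* We claim that $\|\nabla J_p(w_{i-1})-h_{p,i-1}\|\le R_i$. For $i=1$ this follows from $\|w_0\|\le\xi$. If it holds at $i$, then (2) gives $\|h_{p,i}-\nabla J_p(w_{i-1})\|\le R_i/(8\kappa)$. By (2) we also have $\|w_i-w_{i-1}\|\le\frac98r_i$. Since $r\le2\xi$ and $\lambda\ge7/8$,

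$$\|\nabla J_p(w_i)-h_{p,i}\|\le\big(\tfrac94+\tfrac38\big)\delta\xi\lambda^{i-1}\le R_{i+1}.$$

*Step 2: the gradient error.* By (3), $g_i=\nabla J(w_{i-1})+e_i+z_i$, where

$$e_i=\frac1P\sum_p\big(h_{p,i}-\nabla J_p(w_{i-1})\big),\qquad z_i=\sum_{k\le i}\frac1PD_{R_k}\Big(\widehat s_k-\sum_py_{p,k}\Big).$$

By Step 1, $e_i$ is the average of the rounding errors of round $i$. These are conditionally independent and centred. Thus

$$\|e_i\|\le\frac{R_i}{8\kappa},\qquad\|e_i\|_8\le\frac{CR_i}{\sqrt P}\le C\delta d\lambda^{i-1}.\tag{13}$$

If $t=0$, then $z_i=0$. If $t\ge1$, Lemma 2(b) and (10) bound the $k$th term of $z_i$ by $C\delta\xi fk^2\lambda^{k-1}$ in the norm $\|\cdot\|_8$.

We treat the accumulated noise as a linear perturbation of the objective, as in [26]. Let $w^*$ minimize $J(w)+z_\ell^{\mathsf T}w$. Then $\|w^*-w^o\|\le\|z_\ell\|/\nu$. So $w^*=w^o$ if $t=0$, and $\|w^*-w^o\|_8\le C\xi f$ if $t\ge1$. Put $v_i=e_i+z_i-z_\ell$. In both cases,

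$$\|w_0-w^*\|_8\le Cd,\qquad\|v_i\|_8\le C\ell^2\delta d\lambda^{i-1}.\tag{14}$$

*Step 3: contraction.* Let $E$ be the event that $\|w_0-w^*\|\le r$ and $\|v_i\|\le\delta r_i/(4\kappa)$ for all $i\le\ell$. We show that $\|w_i-w^*\|\le r\lambda^i$ on $E$. The argument is pathwise, so the dependence of $w^*$ on later noises is harmless.

Suppose $\|w_{i-1}-w^*\|\le r_i$, and put $u=(\nabla J(w_{i-1})+z_\ell)/\delta$. Then $\|u\|\le r_i$ and $g_i/\delta=u+v_i/\delta$. By (2) and nonexpansiveness of $\Pi_{r_i}$, the step in (3) differs from $u$ by at most $3r_i/(8\kappa)$. Hence

$$\|w_i-w^*\|\le\Big(1-\frac1\kappa+\frac3{8\kappa}\Big)r_i\le\lambda r_i .$$

On $E$ we therefore have $\|w_\ell-w^o\|\le d\lambda^{\ell/2}+\|w^*-w^o\|$, which contributes the stated amount.

*Step 4: the complement of $E$.* If $t=0$ and $r=2\xi$, then $E$ always holds, by the first bound in (13). In every other case $r=d\lambda^{-\ell/2}$. Markov's inequality and (14) then give

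$$\mathbb P(E^c)\le C\ell^{17}\lambda^{4\ell}\le C\lambda^{2\ell}.$$

The total length of the steps is at most $Cr$, so $\|w_\ell-w^o\|\le\|w_0-w^o\|+Cr$ always. By Cauchy–Schwarz and Lemma 3,

$$\mathbb E\big[\|w_\ell-w^o\|^2\mathbf 1_{E^c}\big]\le2d^2\,\mathbb P(E^c)^{1/2}+Cr^2\,\mathbb P(E^c)\le Cd^2\lambda^\ell .\qquad∎$$

## Appendix F. Proofs of Theorems 2 and 3 and Corollary 1

**Theorem 2.**

*Lower bound.* Apply Theorem 1 with $\beta\le\epsilon+b\ln2\le2b$. It gives a bound of order $\xi^2\min\{1,M/(Pb)\}e^{-4b/M}$. When $M/(Pb)\ge1$, the exponential factor is at least $e^{-2}$. Taking the larger of this bound and that of Lemma 1 proves the left side of (4), both for $t=0$ and for $t\ge1$.

*Key length.* By Lemma 2(a), Phase I uses at most $CM\sum_kn_k\le C\alpha Pb$ bits. Phase II uses at most $CPM\ell\le C\alpha Pb$ bits. These constants do not depend on $\alpha$. Fix $\alpha$ so that the total is at most $Pb$.

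*Privacy.* Fix a coalition, and an agent $q\le t+1$ outside it. Let $\Omega$ collect the orderings, all rounding coins, and all noises except those of $q$. Its law does not depend on the data.

By Lemma 2(c), the view can be generated from $\Omega$, the coalition's risks and the published sums. For $t\ge1$, the steps announced in Phase II are functions of these. For $t=0$, Phase II adds only uniform ciphertexts.

Given $\Omega$ and the earlier sums, each agent's report depends only on its own risk. Replacing one risk thus changes at most $m$ entries of the current sum, each by at most $2L$. By (2), this holds for arbitrary risks. The noise of $q$ then bounds the likelihood ratio of that sum by $e^{\epsilon'}$. The levels add up to at most $\epsilon/2+\sum_i\epsilon/(4i^2)\le\epsilon$. Multiplying the ratios and averaging over $\Omega$ proves privacy.

*Accuracy.* We have $1/n_*\le(1+b/M)M/(Pb)$. For some $c\le1$ we also have $(1+b/M)\lambda^{\lfloor\alpha b/M\rfloor}\le Ce^{-cb/M}$. For $t=0$, Lemma 4 now gives (4).

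For $t\ge1$, the output $0$ has error at most $\xi^2$, and we use it if $\Phi_t(c)=1$. It remains to bound the error by $C\xi^2(f^2+\frac M{Pb}e^{-cb/M})$. There are three cases.

- If $\ell=\lfloor\alpha b/M\rfloor$, the bound follows from Lemma 4 and the two inequalities above.
- If $f>P^{-1/2}$, it follows from Lemma 3. Indeed, either $b\ge M$ and $1/n_*<f^2$, or $b<M$ and $e^{-cb/M}\ge1/e$.
- Otherwise $b\ge M$, $d\le C\xi/\sqrt P$ and $d\lambda^{-(\ell+1)/2}>2\xi$. Then $d\lambda^{\ell/2}\le Cd^2/\xi\le C\xi/P\le C\xi f$, and Lemma 4 applies. ∎

**Theorem 3.** We use three facts from [27], where the parameter of a concentrated guarantee is the coefficient $\rho$ in the bound $a\rho$.

- Pure $\epsilon$-privacy gives parameter $\epsilon^2/2$.
- Parameters add under adaptive composition.
- Replacing $k$ inputs multiplies the parameter by at most $k^2$.

For the lower bound, use $\eta=\epsilon^2/2$ in Theorem 1. In Appendix B, take $k=\min\{\lfloor P/2\rfloor,\lceil\sqrt M/\epsilon\rceil\}$. The divergence there becomes at most $k^2\epsilon^2/2\le2M$.

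For the upper bound, replace $m$ by $\sqrt m$ in the noise law of Definition 3. Each of the at most $m$ affected entries is then $(\epsilon'/\sqrt m)$-private. A masked sum has parameter $\epsilon'^2/2$, and these parameters add up to at most $\epsilon^2/2$.

By (11), the noise term in Phase I becomes

$$\frac{C\sqrt{m_k}}{n_k\epsilon_k}\le C\lambda^{-2k}\Big(\frac M{P\epsilon^2n_*}\Big)^{1/2}.$$

The last factor is at most $n_*^{-1/2}$ if $P\epsilon^2\ge M$, and equals the new $f$ if $b\ge M$. So (12) still holds. The rest of the proof uses only the bound $C\delta\xi fk^2\lambda^{k-1}$ on the noise terms of Phase II and the inequality $f\ge1/P$. Both hold for the new $f$. ∎

**Corollary 1.** Substituting $b=C'(1+M\ln(1+1/(Px)))$ into (4), with $C'$ large, gives error at most $x\xi^2$.

Conversely, suppose $\mathrm{MSE}\le x\xi^2$ with $x<10^{-3}/e$, and put $u=\beta/M$. Then (1) rules out $Pu\le1$, and gives $ue^{2u}\ge10^{-3}/(Px)$. Since $ue^{2u}\le e^{3u}-1$, concavity of the logarithm yields $3u\ge10^{-3}\ln(1+1/(Px))$. Finally, $\beta\le2b$. ∎

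## Appendix G. Proof of Theorem 4

*Lower bound.* The risks (5) have constant Hessians. Inequality (7) with $\eta=\epsilon$ gives

$$b(\mu)\ge\frac M2\log_2\frac{\xi^2}{4\pi eP\mu}-\frac\epsilon{\ln2}.$$

*Upper bound.* We build a protocol with $\epsilon=0$. It is a quantized Newton-type method, in the spirit of [28].

To add integers $y_p\in[-Y,Y]$, take independent uniform residues $k_1,\dots,k_P$ modulo $2PY+1$. Give agent $p$ both $k_p$ and $\sum_qk_q$, and let it announce $y_p+k_p$. Every agent learns the sum, and the transcript is uniform whatever the inputs. This costs $\log_2(2PY+1)$ bits of entropy per agent.

Fix a large integer $B$. In this appendix, $C$ may depend on all fixed parameters but not on $B$ or $\mu$.

For $t=\epsilon=0$, Steps 3 and 4 of Appendix E give $\|w_\ell-w^o\|\le2\xi\lambda^\ell$ with certainty. The agents can therefore secretly reach a common point, which we rename $w_0$, with $\|w_0-w^o\|\le1/B$.

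Agent $p$ rounds $\nabla^2J_p(w_0)$ to a matrix $H_p$ within $1/B$, and $\nabla J_p(w_0)$ to a vector $h_{p,0}$ within $1/B^2$. Their entries lie in known bounded ranges. By secret sums, all agents learn the averages $\bar H$ and $g_0$. The key spent so far does not depend on $\mu$.

Within distance $1/B$ of $w^o$ we have $\|H_p-\nabla^2J_p(w)\|\le(1+2\tau)/B$. For large $B$, we also have $\|\bar H^{-1}\|\le2/\nu$ and $\zeta:=4(1+\tau)/(\nu B)<1$. Put $\varrho_i=\zeta^i/B$. We maintain

$$\|w_i-w^o\|\le\varrho_i,\qquad\|h_{p,i}-\nabla J_p(w_i)\|\le\varrho_i/B,\qquad g_i=\frac1P\sum_ph_{p,i},$$

with $w_i$ and $g_i$ known to all agents.

Set $w_{i+1}=w_i-\bar H^{-1}g_i$. Integrating the Hessian along the segment from $w^o$ to $w_i$ gives

$$\|w_{i+1}-w^o\|\le\frac2\nu\cdot\frac{2+2\tau}B\,\varrho_i=\varrho_{i+1}.$$

In the same way, the residual

$$\nabla J_p(w_{i+1})-h_{p,i}-H_p(w_{i+1}-w_i)$$

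has norm at most $(3+4\tau)\varrho_i/B$. Agent $p$ rounds its entries to multiples of $\varrho_{i+1}/(B\sqrt M)$, which requires integers of size at most $CB$. It defines $h_{p,i+1}$ as $h_{p,i}+H_p(w_{i+1}-w_i)$ plus the rounded residual. A secret sum of these integers, together with $\bar H$, gives every agent $g_{i+1}$. This restores the invariants.

Each round costs at most $M\log_2(CB)$ bits per agent and multiplies the distance bound by $\zeta\le C/B$. Stopping once $\varrho_i^2\le\mu$ gives

$$\limsup_{\mu\to0}\frac{b(\mu)}{\log_2(1/\mu)}\le\frac M2\cdot\frac{\log(CB)}{\log(B/C)}.$$

Letting $B\to\infty$ completes the proof. ∎
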